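# A Sharp Threshold for Last Iterate Convergence of Popov Method under Discontinuous Rescaling

Claude

*Autonomous unpublished manuscript*

## Abstract

Multiplying the operator of a variational inequality (VI) by a scalar function with values in $[1,\rho]$ preserves its solutions and its quasi sharpness, but can destroy continuity and monotonicity. We determine how much rescaling the Popov method tolerates. For rescaled Lipschitz operators that are $2$-quasi sharp with condition number $\kappa$, the worst-case number of iterations per digit of accuracy, with the best constant stepsize, has order $\kappa$ for $\rho<2+\sqrt3$, order $\kappa^{3/2}$ for $\rho=2+\sqrt3$, and order $\kappa^2$ for $\rho>2+\sqrt3$. The upper and lower bounds match uniformly through the transition. The upper bounds allow any closed convex constraint set, non-unique solutions and stochastic errors. The extragradient method has the smaller threshold $\rho=2$, so Popov method is polynomially faster for $2\le\rho\le2+\sqrt3$. We also show that a longer extrapolation step restores the optimal rate for every $\rho$.

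## 1 Introduction

Variational inequalities provide a common formulation of constrained optimization, min-max problems and games. For a Lipschitz continuous, strongly monotone operator with condition number $\kappa$, the projection method needs order $\kappa^2$ iterations per digit of accuracy. The extragradient (EG) method of Korpelevich (1976) and the method of Popov (1980) need only order $\kappa$, which is optimal (Zhang et al., 2022). Both gain this factor by using one operator value to predict another, so the gain appears to depend on continuity.

Vankov, Nedić and Sankar (2023) analyzed the stochastic Popov method without continuity, for quasi sharp operators with linear growth. Their rate for this class scales with $\kappa^2$, and they asked whether a factor of $\kappa$ can be removed. For the entire class it cannot: Guille-Escuret et al. (2022) prove a $\kappa^2$ lower bound for first-order methods on a subclass of high-dimensional gradient fields. Yet in the experiments of Vankov et al., Popov method keeps its advantage on a discontinuous operator, with the stepsize meant for Lipschitz operators.

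That operator has a special form. It equals $c(u)G(u)$, where $G$ is Lipschitz continuous and the scalar $c(u)$ jumps by a factor of two. The VI itself is unaffected by such a factor. This suggests the question that we answer here.

*By how much can an operator be rescaled, discontinuously, before Popov method loses its optimal rate?*

### 1.1 Our contributions

We consider $F=cG$, where $G$ is Lipschitz continuous and $c$ is an unknown Borel function with values in $[1,\rho]$. Table 1 gives an overview.

- We identify the convergence threshold. For $\rho<2+\sqrt3$, the noiseless Popov method with a small constant stepsize converges to a solution for every $p$-quasi sharp operator of this form, on every closed convex set. For $\rho\ge2+\sqrt3$, every constant stepsize diverges on some planar problem (Theorem 3.2).

- For $2$-quasi sharp operators and fixed $\rho<2+\sqrt3$, we obtain the last iterate rate $\mathcal O(R_0e^{-K/(C\kappa)}+\sigma^2/(\mu^2K))$. This is the rate requested by Vankov et al., on a class that contains their test problem. A longer extrapolation step gives the same rate for every $\rho$ (Theorem 3.3).

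- We determine the whole transition. With $\delta=\rho+\rho^{-1}-4$, the best constant stepsize needs order $\kappa^2(\delta+\sqrt{\delta^2+4/\kappa})$ iterations per digit (Theorems 3.3 and 3.4). Above the threshold, no preset schedule bounded by $1/L$ avoids $\kappa^2$, even for linear strongly monotone $G$ (Theorem 3.5).

- We prove the same lower bound for EG with $\delta$ replaced by $\rho-2$. At the ratio $\rho=2$ used by Vankov et al., Popov method has complexity $\kappa$, while EG needs at least $\kappa^{3/2}$.

### 1.2 Related Work

| Rescaling ratio | Popov (upper and lower bound) | EG (lower bound) |
|---|---|---|
| $1\le\rho<2$ | $\kappa$ | $\kappa$ |
| $\rho=2$ | $\kappa$ | $\kappa^{3/2}$ |
| $2<\rho<2+\sqrt3$ | $\kappa$ | $\kappa^2$ |
| $\rho=2+\sqrt3$ | $\kappa^{3/2}$ | $\kappa^2$ |
| $\rho>2+\sqrt3$ | $\kappa^2$ | $\kappa^2$ |

*Table 1: Worst-case iterations per digit with the best constant stepsize, for fixed $\rho$ and no noise.*

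Hsieh et al. (2019) and Choudhury et al. (2023) give last iterate rates for stochastic single-call methods with Lipschitz operators. The closest result for our class is Theorem 3.6 of Vankov et al. (2023). It has exponent of order $K/\kappa^2$, requires a compact solution set, and in general retains a $1/K$ term without noise. Later work treats generalized smooth operators, which are continuous (Vankov et al., 2024; Greenberg and Loizou, 2026), and gap-function rates for non-Lipschitz monotone operators (Chakraborty and Nedić, 2025).

Rescaling can be viewed as a relative error of size $(\rho-1)/(\rho+1)$ in the operator $\frac{1+\rho}2G$. Vasin et al. (2025) show that unconstrained EG keeps its optimal rate under arbitrary relative errors of order $\kappa^{-1/2}$. Our errors are parallel to the operator, and for these Popov method tolerates any fixed size below $1/\sqrt3$, whatever $\kappa$ is.

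Feng et al. (2023) separate the two methods in the opposite direction, in periodic games where both calls of an EG iteration see the same game. Like theirs, our lower bounds use an unstable two-periodic recursion. We must also realize it by a single time-independent operator.

Longer extrapolation steps are a known stabilizing device (Hsieh et al., 2020; Diakonikolas et al., 2021). For monotone Lipschitz operators, Ou et al. (2026) show that the related forward-reflected-backward method admits exactly the reflection coefficients above $1/2$. This agrees with our condition $\delta<0$ in (3) below when $\rho=1$.

Section 2 gives the setting and Section 3 the main results. Section 4 returns to the test problem, and Section 5 discusses what remains open. All proofs are in the appendices.

## 2 Variational Inequality Problem

Let $U\subseteq\mathbb R^m$ be closed and convex, with projection $P_U$, and let $F:U\to\mathbb R^m$. We assume throughout that the solution set
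$$U^*=\{u^*\in U\mid \langle F(u^*),u-u^*\rangle\ge0\ \text{ for all }u\in U\}$$
is nonempty. Given $u_0,h_0\in U$ and observations $\Phi_k=F(h_k)+e_k$, we study the iteration
$$u_{k+1}=P_U(u_k-\alpha_k\Phi_k),\qquad h_{k+1}=P_U(u_{k+1}-\beta\alpha_{k+1}\Phi_k),\tag{1}$$
with stepsizes $\alpha_k>0$ and extrapolation factor $\beta>0$. The stochastic Popov method is the case $\beta=1$. We compare it with EG,
$$h_k=P_U(u_k-\alpha F(u_k)),\qquad u_{k+1}=P_U(u_k-\alpha F(h_k)).\tag{2}$$

**Assumption 2.1.** Conditionally on $e_0,\dots,e_{k-1}$, the error $e_k$ has mean zero and second moment at most $\sigma^2$.

**Assumption 2.2.** $F(u)=c(u)G(u)$, where $G$ is $L$-Lipschitz on $U$ and $c:U\to[1,\rho]$ is Borel measurable.

The method never observes $c$ or $G$ separately. Under Assumption 2.2, $F$ has linear growth. Also, $F$ and $G$ have the same solution set, which is therefore closed.

Following Vankov et al. (2023), $F$ is *$p$-quasi sharp* with constant $\mu>0$ if
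$$\langle F(u),u-u^*\rangle\ge\mu\operatorname{dist}^p(u,U^*)\qquad\text{for all }u\in U,\ u^*\in U^*.$$

**Assumption 2.3.** $F$ is $2$-quasi sharp with constant $\mu\in(0,L]$. We write $\kappa=L/\mu$.

**Example 2.4.** The test operator of Vankov et al. is $Ju+b$ for $\|u\|\le10$ and $(Ju+b)/2$ otherwise, where $J$ has positive definite symmetric part. It satisfies Assumptions 2.2 and 2.3 with $G(u)=(Ju+b)/2$, $L=\|J\|/2$ and $\rho=2$. Their Example 2.6 with $p=2$ is also of this form with $\rho=2$.

Our results are governed by
$$\delta=\rho+\frac1\rho-4\beta,\qquad \delta_\pm=\max\{\pm\delta,0\}.\tag{3}$$
For $\beta=1$, we have $\delta<0$ exactly when $\rho<2+\sqrt3$. Let $x_*$ be the positive root of $x(x+\delta)=1/\kappa$, and define
$$\mathcal N(\kappa,\delta)=\frac{\kappa}{x_*}=\frac{\kappa^2}2\Big(\delta+\sqrt{\delta^2+4/\kappa}\Big)\asymp
\begin{cases}\kappa/|\delta|,&\delta\le-\kappa^{-1/2},\\ \kappa^{3/2},&|\delta|\le\kappa^{-1/2},\\ \delta\kappa^2,&\delta\ge\kappa^{-1/2}.\end{cases}$$

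**Constants.** Fix any $\bar\rho\ge4$ and let $\rho,\beta\le\bar\rho$. The letters $C$ and $\varepsilon$ denote large and small positive constants that depend only on $\bar\rho$, and $C$ may change from line to line. The same applies to $O(\cdot)$. In particular, all constants are uniform as $\delta$ crosses zero.

## 3 Last Iterate Convergence Analysis

We begin with the inequality on which the general upper bounds rest. Let $\alpha_k\equiv\alpha$, and define
$$c_k=c(h_k),\qquad g_k=\Phi_k/c_k,\qquad t_k=\alpha c_k,\qquad v_k=\frac{u_k-u_{k+1}}{t_k}\qquad(k\ge0),$$
$$d_k=g_k-g_{k-1},\qquad s_k=\beta\alpha c_{k-1},\qquad w_k=\frac{u_k-h_k}{s_k}\qquad(k\ge1).$$
Thus $v_k$ and $w_k$ are the velocities of the two projected steps with the factor $c$ removed. Also let
$$b_k=2\|v_{k-1}\|\|d_k\|+\|d_k\|^2,\qquad B_n=\|v_0\|^2+\sum_{k=1}^nb_k.$$

**Lemma 3.1.** *For all $y\in U$ and $n\ge1$, on every sample path,*
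$$\|u_{n+1}-y\|^2+2\alpha\sum_{k=1}^n\langle\Phi_k,h_k-y\rangle\le\|u_1-y\|^2+\frac{\delta\alpha^2}2\sum_{k=1}^nc_kc_{k-1}\|v_{k-1}\|^2+C\alpha^2B_n.$$

The two thresholds can be read from the proof. For $\beta=1$, one step contributes a multiple of $c_k^2-2c_kc_{k-1}$, which is positive when $c$ more than doubles. In EG such an increase can occur at every iteration. In Popov method each value of $c$ is used twice, so increases must be compensated by decreases. An increase from $1$ to $\rho$ and the return together contribute $\rho^2-4\rho+1$.

This cancellation requires the velocities at different steps to be comparable, which projections can prevent. Lemma A.1 shows that the total loss caused by projections is $O(B_n)$. Constraints therefore do not move the threshold.

### 3.1 Convergence with a Constant Stepsize

**Theorem 3.2.** *Let $\sigma=0$ and $\alpha_k\equiv\alpha$.*

*(a) Let Assumption 2.2 hold, and suppose that $\langle F(u),u-u^*\rangle\ge0$ for all $u\in U$ and $u^*\in U^*$. If $\delta<0$ and $\alpha L\le\varepsilon|\delta|$, then $\{u_k\}$ and $\{h_k\}$ converge to the same point of $U^*$.*

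*(b) Let $\beta=1$ and $\rho\ge2+\sqrt3$. For every $\alpha,L>0$, there is an operator on $U=\mathbb R^2$ satisfying Assumptions 2.2 and 2.3, for some $\mu>0$, such that $\|u_k\|\to\infty$ from some initial points.*

Part (a) covers $p$-quasi sharp operators for every $p>0$. It also covers all rescalings of monotone Lipschitz operators.

### 3.2 Convergence Rates

We measure the error by
$$R_k=\mathbb E\big[\operatorname{dist}^2(u_k,U^*)+\|u_k-h_k\|^2\big],$$
and read $1/\delta_-$ as $+\infty$ when $\delta\ge0$.

**Theorem 3.3.** *Let Assumptions 2.1–2.3 hold.*

*(a) If $\alpha_k\equiv\alpha\le\varepsilon x_*/L$, then for all $K\ge0$,*
$$R_K\le Ce^{-\alpha\mu K/C}R_0+\frac{C\alpha\sigma^2}{\mu}\Big(1+\min\Big\{\frac1{\delta_-},\,\kappa^2\alpha\mu\Big\}\Big).$$

*(b) For every $K\ge1$, there is a nonincreasing stepsize schedule, independent of $\sigma$ and $R_0$, such that*
$$R_K\le C\exp\Big(-\frac K{C\,\mathcal N(\kappa,\delta)}\Big)R_0+\frac{C\sigma^2}{\mu^2K}\Big(1+\min\Big\{\frac1{\delta_-},\,\frac{\kappa^2}K\Big\}\Big).$$

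For fixed $\delta<0$, both terms have the same order as for Lipschitz operators. For any $\rho$, the choice $\beta=(\rho+2)/4$ gives $\delta\le-1$, and so achieves this rate with one oracle call per iteration. Neither $U$ nor $U^*$ needs to be bounded.

### 3.3 Lower Bounds

The next theorem shows that $\mathcal N$ cannot be improved by any constant stepsize.

**Theorem 3.4.** *Let $\sigma=0$ and $\kappa\ge2$. Consider either Popov method, with $\delta=\rho+\rho^{-1}-4$, or EG, with $\delta=\rho-2$. For every constant stepsize $\alpha>0$, there is an operator on $U=\mathbb R^2$ satisfying Assumptions 2.2 and 2.3 with $U^*=\{0\}$, and there are initial points with $\|u_0\|=1$ and $\|h_0\|\le C$, such that*
$$\|u_K\|\ge C^{-1}\exp\big(-CK/\mathcal N(\kappa,\delta)\big)\qquad\text{for all }K\ge0.$$

At the threshold, the terms of order $(\alpha L)^2$ cancel. Our example uses a fine oscillation of $G$ to produce growth of order $(\alpha L)^3$. Balancing this against the contraction $\alpha\mu$ gives the exponent $3/2$.

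Above the threshold, a linear $G$ suffices, and varying the stepsize does not help.

**Theorem 3.5.** *Let $\sigma=0$, $\beta=1$, $\delta>0$ and $\kappa\ge C/\delta$. For every deterministic sequence $\alpha_k\in(0,1/L]$, there are a linear, $\mu$-strongly monotone, $L$-Lipschitz operator $G$ on $U=\mathbb R^2$ and two Borel functions $c:\mathbb R^2\to\{1,\rho\}$ with the following property. For every $K$, starting from $u_0=h_0=(1,0)$, at least one of the two operators $cG$ gives*
$$\|u_K\|\ge\exp\big(-CK/(\delta^3\kappa^2)\big).$$

## 4 The Test Problem Revisited

Theorem 3.3 leaves the constant $\varepsilon$ unspecified. For Example 2.4 we can use the stepsize $1/(2\sqrt3\|J\|)=1/(4\sqrt3L)$. This is the stepsize that Theorem 3.7 of Vankov et al. (2023) prescribes for the continuous operator $Ju+b$.

**Proposition 4.1.** *Let Assumptions 2.1–2.3 hold with $U=\mathbb R^m$ and $\rho\le2$. If $\beta=1$ and $\alpha_k\equiv\alpha\le1/(4\sqrt3L)$, then for all $K\ge0$,*
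$$R_K\le Ce^{-\alpha\mu K/C}R_0+C\alpha\sigma^2/\mu.$$

This justifies the constant-stepsize phase of their experiment. The bound holds wherever the discontinuities of $c$ are placed.

## 5 Discussion

Popov method keeps its optimal rate under arbitrary positive rescaling by a ratio below $2+\sqrt3$, with or without constraints and noise. Its constant-stepsize complexity passes from $\kappa$ to $\kappa^2$ through a critical window of width $\kappa^{-1/2}$, in which it is $\kappa^{3/2}$. Reusing the previous operator value makes it more tolerant of rescaling than EG.

Two cases are not settled here. First, the operator $G$ in our critical example is quasi sharp but need not be monotone, so the critical exponent may be smaller for monotone $G$. Second, Theorem 3.5 covers only preset stepsizes bounded by $1/L$, and its dependence on $\delta$ does not match the upper bound. We do not know whether variable stepsizes help at the threshold itself.

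## Appendix A. The Main Inequality

Since $u_{k+1}=P_U(u_k-t_kg_k)$ and $h_k=P_U(u_k-s_kg_{k-1})$, the optimality conditions for the projections give, for all $y\in U$,
$$\langle g_k-v_k,\,y-u_{k+1}\rangle\ge0,\tag{4}$$
$$\langle g_{k-1}-w_k,\,y-h_k\rangle\ge0.\tag{5}$$

### A.1 Velocities of the Projected Steps

Part (b) below is a perturbed form of the classical fact that proximal steps have nonincreasing speed (see Güler, 1991). Part (c) is the additional estimate needed for the sharp threshold.

**Lemma A.1.** *For all $n\ge1$:*

*(a) $\|w_k\|\le\|v_{k-1}\|$ for $k\ge1$;*

*(b) $\max_{k\le n}\|v_k\|^2\le B_n$ and $\sum_{k=1}^n\big|\|v_k\|^2-\|v_{k-1}\|^2\big|\le2B_n$;*

*(c) $\sum_{k=1}^n\big(\|v_{k-1}\|^2-\|w_k\|^2\big)\le CB_n$.*

*Proof.* (a) Add (4) at index $k-1$ with $y=h_k$ to (5) with $y=u_k$. This gives $\langle v_{k-1}-w_k,w_k\rangle\ge0$.

(b) Add (4) at index $k-1$ with $y=u_{k+1}$ to (4) at index $k$ with $y=u_k$. This gives $\langle v_{k-1}+d_k-v_k,v_k\rangle\ge0$. Hence $\|v_k\|\le\|v_{k-1}\|+\|d_k\|$, and
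$$\|v_{k-1}+d_k-v_k\|^2\le\|v_{k-1}+d_k\|^2-\|v_k\|^2\le a_k,\qquad a_k:=\|v_{k-1}\|^2-\|v_k\|^2+b_k.$$
Thus $a_k\ge0$ and $\|v_n\|^2+\sum_{k=1}^na_k=B_n$. In particular, $\sum_{k=1}^n(a_k+b_k)\le2B_n$. Moreover,
$$\big|\|v_k\|^2-\|v_{k-1}\|^2\big|\le a_k+b_k,\qquad\|v_k-v_{k-1}\|^2\le2(a_k+b_k).\tag{6}$$
Since $B_n$ is nondecreasing, (b) follows.

(c) We compare $h_k$ with an iterate several steps ahead. Let $\ell=\lceil2\beta\rho\rceil$, and fix $k$ with $q:=k+\ell-1\le n$. Put
$$V=\|v_{k-1}\|,\qquad W=\|w_k\|,\qquad E=\sum_{j=k}^q(a_j+b_j),\qquad\Delta=\sum_{j=k}^q\|d_j\|.$$
For $k-1\le i,j\le q$, relation (6) gives $|\|v_j\|^2-V^2|\le E$ and $\|v_i-v_j\|^2\le2\ell E$. Therefore
$$\langle v_i,v_j\rangle\ge V^2-(\ell+1)E.$$
We also have $\|v_j\|\le V+\Delta$ and $\Delta^2\le\ell E$. Since $V\le\|v_{j-1}\|+\sqrt E$ for $k\le j\le q$, we obtain $V\Delta\le E/2+\sqrt E\,\Delta\le CE$.

Let $\Gamma=\sum_{j=k}^qt_j$, $\bar v=\Gamma^{-1}\sum_{j=k}^qt_jv_j$ and $\tau=s_k/\Gamma$. The choice of $\ell$ gives $\tau\le1/2$, and $h_k-u_{q+1}=\Gamma(\bar v-\tau w_k)$. Add (4) at index $q$ with $y=h_k$ to (5) with $y=u_{q+1}$, and divide by $\Gamma$:
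$$\langle v_q-w_k,\bar v-\tau w_k\rangle\le\langle g_q-g_{k-1},\bar v-\tau w_k\rangle\le\Delta(2V+\Delta)\le CE.$$
The left-hand side is at least
$$V^2-(\ell+1)E-(1+\tau)W(V+\Delta)+\tau W^2\ge(V-W)(V-\tau W)-CE.$$
Since $W\le V$, we have $V-\tau W\ge(V+W)/4$. It follows that $V^2-W^2\le CE$.

Now sum over $k\le n-\ell+1$. Each $a_j+b_j$ occurs at most $\ell$ times. Fewer than $\ell$ indices $k$ remain, and each contributes at most $B_n$ by (b). ∎

### A.2 Proof of Lemma 3.1

By (4),
$$\|u_{k+1}-y\|^2\le\|u_k-y\|^2-t_k^2\|v_k\|^2-2t_k\langle g_k,u_{k+1}-y\rangle.$$
By (5) with $y=u_{k+1}$,
$$\langle g_k,h_k-u_{k+1}\rangle\le\langle w_k+d_k,\,h_k-u_{k+1}\rangle=\langle w_k+d_k,\,t_kv_k-s_kw_k\rangle.$$
Combine these relations, using $t_kg_k=\alpha\Phi_k$ and $2\langle a,v_k\rangle-\|v_k\|^2\le\|a\|^2$:
$$\begin{aligned}\|u_{k+1}-y\|^2-\|u_k-y\|^2+2\alpha\langle\Phi_k,h_k-y\rangle&\le t_k^2\|w_k+d_k\|^2-2t_ks_k\langle w_k+d_k,w_k\rangle\\&\le\alpha^2(c_k^2-2\beta c_kc_{k-1})\|w_k\|^2+C\alpha^2b_k.\end{aligned}\tag{7}$$
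The last step uses Lemma A.1(a).

Sum over $1\le k\le n$. By Lemma A.1(a) and (c), replacing $\|w_k\|^2$ by $\|v_{k-1}\|^2$ costs at most $C\alpha^2B_n$. Since $c_k^2+c_{k-1}^2\le(\rho+\rho^{-1})c_kc_{k-1}$,
$$c_k^2-2\beta c_kc_{k-1}\le\frac\delta2c_kc_{k-1}+\frac12(c_k^2-c_{k-1}^2).$$
Finally, summation by parts and Lemma A.1(b) give $\sum_{k=1}^n(c_k^2-c_{k-1}^2)\|v_{k-1}\|^2\le3\rho^2B_n$. ∎

## Appendix B. Convergence and Rates

### B.1 Auxiliary Results

For $y\in U^*$, write
$$x=\alpha L,\quad Q=\|u_0-y\|^2+\|u_0-h_0\|^2,\quad S_n=\alpha^2\sum_{k=0}^{n-1}\|v_k\|^2,\quad Z_n=\alpha^2\sum_{k=0}^n\|e_k\|^2.$$

**Lemma B.1.** *Let Assumption 2.2 hold, and let $x$ be at most a sufficiently small constant. For all $y\in U^*$, $\eta\in(0,1]$ and $n\ge1$,*
$$\|u_{n+1}-y\|^2+2\alpha\sum_{k=1}^n\langle\Phi_k,h_k-y\rangle\le C(Q+Z_n/\eta)+\theta S_n,\tag{8}$$
*where $\theta=C(\delta_++x+\eta)-\delta_-/2$. Moreover,*
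$$S_n\le C\Big(Q+Z_n+x^2\sum_{k=1}^n\|u_k-y\|^2\Big).\tag{9}$$

*Proof.* Since $g_k=G(h_k)+e_k/c_k$,
$$\alpha\|g_k-G(y)\|\le x\|h_k-y\|+\alpha\|e_k\|.\tag{10}$$
We have $y=P_U(y-t_0G(y))$ and $P_U$ is nonexpansive. Hence
$$\|u_1-y\|^2+\alpha^2\|v_0\|^2+\alpha^2\|g_0-G(y)\|^2\le C(Q+Z_0).\tag{11}$$
By Lemma A.1(a), for $k\ge1$,
$$\|u_k-h_k\|\le C\alpha\|v_{k-1}\|\le C\|u_k-u_{k-1}\|.\tag{12}$$
Thus $\sum_{k=1}^n\|h_k-h_{k-1}\|^2\le C(Q+S_n)$, and so
$$\alpha^2\sum_{k=1}^n\|d_k\|^2\le Cx^2(Q+S_n)+CZ_n.$$
Young's inequality gives $b_k\le(x+\eta)\|v_{k-1}\|^2+3\|d_k\|^2/(x+\eta)$. Therefore
$$\alpha^2B_n\le C\big(Q+Z_n/\eta+(x+\eta)S_n\big),$$
and (8) follows from Lemma 3.1.

For (9), let $f(u)=\langle G(y),u-y\rangle$, which is nonnegative on $U$. Testing (4) at the point $u_k$ gives $\|v_k\|^2\le\langle g_k,v_k\rangle$. Hence $\|v_k\|^2\le2\langle G(y),v_k\rangle+\|g_k-G(y)\|^2$. Multiplying by $\alpha t_k$, we obtain
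$$\alpha^2\|v_k\|^2\le2\alpha\big(f(u_k)-f(u_{k+1})\big)+\rho\alpha^2\|g_k-G(y)\|^2.\tag{13}$$
By (4) at index $0$ and (11),
$$\alpha f(u_1)\le\alpha\langle v_0+G(y)-g_0,\,u_1-y\rangle\le C(Q+Z_0).$$
Sum (13) over $1\le k\le n-1$ and use (10)–(12). This gives (9) with an additional term $Cx^2S_n$ on the right, which is absorbed for small $x$. ∎

### B.2 Proof of Theorem 3.2(a)

Take $\eta=\varepsilon|\delta|$. For small $\varepsilon$ we have $\theta\le-|\delta|/4$, so (8) gives
$$\|u_{n+1}-y\|^2+\tfrac14|\delta|S_n\le CQ.$$
Thus $\{u_k\}$ is bounded and $v_k\to0$. By (12), $u_k-h_k\to0$.

Let $u_{k_i}\to\bar u$. Then $h_{k_i}$ and $u_{k_i+1}$ also tend to $\bar u$. Passing to the limit in (4), using continuity of $G$, shows that $\bar u\in U^*$. Apply the displayed bound from time $k_i$ with $y=\bar u$:
$$\sup_{n\ge k_i+2}\|u_n-\bar u\|^2\le C\big(\|u_{k_i}-\bar u\|^2+\|u_{k_i}-h_{k_i}\|^2\big)\to0.\qquad∎$$

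*Remark.* The first inequality in (7) also holds for EG, with $s_k=\alpha c(u_k)$ and $d_k=G(h_k)-G(u_k)$. Its right-hand side is then at most $-\alpha^2(2-\rho-Cx)\|w_k\|^2$ when $\rho<2$ and $x\le 1$. So for small stepsizes the distances to all solutions are nonincreasing and $w_k\to0$, and EG converges. With Case 3 of Appendix C.1, this shows that its threshold is exactly $2$.

### B.3 Proof of Theorem 3.3

(a) We show that the error contracts over blocks of $n_0=\lceil T/(\alpha\mu)\rceil$ steps. We will choose $T\ge1$ first and $\varepsilon$ afterwards. Until then, the constants $C$ depend on neither. Note that $T\le n_0\alpha\mu\le2T$.

Take $\eta=\varepsilon\min\{1,\delta_-+1/(\kappa x)\}$. Since $x\le\varepsilon x_*$,
$$\delta_+\le x_*+\delta=\frac1{\kappa x_*}\le\frac\varepsilon{\kappa x},\qquad x\le\varepsilon\Big(\delta_-+\frac1{\kappa x}\Big).$$
Also $x\le C\varepsilon$, because $x_*\le|\delta|+1$. For small $\varepsilon$, the positive part of $\theta$ therefore satisfies
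$$\theta_+\le C,\qquad\theta_+x^2\le C\varepsilon x/\kappa=C\varepsilon\alpha\mu.$$

Let $y$ be a point of $U^*$ nearest to $u_0$, so that $Q=R_0$. Define
$$\nu=n_0\alpha^2\sigma^2/\eta,\qquad M=\max_{0\le k\le n_0+1}\mathbb E\|u_k-y\|^2.$$
Linear growth and Assumption 2.1 imply $M<\infty$. Substitute (9) into (8) and take expectations. By Assumptions 2.1 and 2.3, for $1\le n\le n_0$,
$$\mathbb E\|u_{n+1}-y\|^2+2\alpha\mu\sum_{k=1}^n\mathbb E\operatorname{dist}^2(h_k,U^*)\le C(R_0+\nu)+C\varepsilon TM.$$
Choose $\varepsilon$ so that $C\varepsilon T\le1/2$ and $x^2T\le1$. Together with (11), this gives $M\le C(R_0+\nu)$. Using (9) once more, we obtain
$$M+\alpha\mu\sum_{k=1}^{n_0}\mathbb E\operatorname{dist}^2(h_k,U^*)+\alpha\mu\,\mathbb ES_{n_0}\le C(R_0+\nu).\tag{14}$$

Now use (12) and $\operatorname{dist}^2(u_k,U^*)\le2\operatorname{dist}^2(h_k,U^*)+2\|u_k-h_k\|^2$. There is a constant $C_0\ge1$, independent of $T$, such that
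$$\max_{0\le k\le n_0}R_k+\alpha\mu\sum_{k=1}^{n_0}R_k\le C_0(R_0+\nu).\tag{15}$$
The initial points were arbitrary, so (15) applies conditionally from any time $k$. Hence $R_{n_0}\le C_0(R_k+\nu)$ for $1\le k\le n_0$. Averaging over these $k$ and using (15) again,
$$R_{n_0}\le\frac{C_0^2}T(R_0+\nu)+C_0\nu.$$
With $T=2C_0^2$, this reads $R_{n_0}\le R_0/2+C\nu$. Iterating over blocks, and using (15) within the last one, gives
$$R_K\le C2^{-\lfloor K/n_0\rfloor}R_0+C\nu.$$
Part (a) follows because $\nu\le2T\alpha\sigma^2/(\mu\eta)$ and $\kappa x=\kappa^2\alpha\mu$.

(b) We use a constant phase followed by halving stages, as in Aybat et al. (2019); compare also Stich (2019). Let $\bar\alpha=\varepsilon x_*/L$. Choose a constant $T'\ge1$ such that the coefficient of $R_0$ in (a) is at most $1/8$ whenever $\alpha\mu K\ge T'$. Stage $j\ge1$ consists of $\lceil2^jT'/(\bar\alpha\mu)\rceil$ steps of size $2^{-j}\bar\alpha$.

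Let $j_0\ge0$ be the largest number of stages whose total length is at most $K/2$. Place these stages at the end, and use $\bar\alpha$ for all earlier steps. Maximality of $j_0$ gives $2^{-j_0}\bar\alpha\le C/(\mu K)$.

At the end of a stage, $h_k$ is computed with the next, smaller stepsize. This can only reduce $R_k$, because $s\mapsto\|u-P_U(u-sg)\|$ is nondecreasing (Beck, 2017, Theorem 10.9). So (a) applies to every stage.

Let $\Psi(\alpha)$ denote the noise term in (a). It is increasing and satisfies $\Psi(2\alpha)\le4\Psi(\alpha)$. Therefore
$$R_K\le Ce^{-\bar\alpha\mu K/C}R_0+\sum_{j=0}^{j_0}8^{j-j_0}\Psi(2^{-j}\bar\alpha)\le Ce^{-\bar\alpha\mu K/C}R_0+2\Psi\Big(\frac C{\mu K}\Big).$$
Since $\bar\alpha\mu=\varepsilon/\mathcal N(\kappa,\delta)$, this is the stated bound. ∎

### B.4 Proof of Proposition 4.1

Let $X=2\alpha L\le1/(2\sqrt3)$, $A_k=\alpha^2\|\Phi_k\|^2$ and $D_k=\alpha^2\|\Phi_k-\Phi_{k-1}\|^2$. Without constraints, for $k\ge1$,
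$$\|u_{k+1}-y\|^2=\|u_k-y\|^2-2\alpha\langle\Phi_k,h_k-y\rangle+D_k-A_{k-1}.\tag{16}$$
With $\vartheta=(c_k-c_{k-1})/(c_k+c_{k-1})\in[-\frac13,\frac13]$, we have the identity
$$\Phi_k-\Phi_{k-1}=\vartheta(\Phi_k+\Phi_{k-1})+(1-|\vartheta|)\max\{c_k,c_{k-1}\}\,d_k.$$
For $a,b\ge0$,
$$\big(|\vartheta|a+(1-|\vartheta|)Xb\big)^2\le a^2/6+b^2/9.$$
Indeed, by convexity it suffices to check $|\vartheta|=0$, which is immediate, and $|\vartheta|=1/3$, which follows from Cauchy–Schwarz since $\frac23+4X^2\le1$.

For $k\ge2$ we have $h_k-h_{k-1}=-\alpha(2\Phi_{k-1}-\Phi_{k-2})$. Separating the noise by Young's inequality, at the cost of a factor $9/8$, gives
$$\|\Phi_k-\Phi_{k-1}\|^2\le\tfrac3{16}\|\Phi_k+\Phi_{k-1}\|^2+\tfrac18\|2\Phi_{k-1}-\Phi_{k-2}\|^2+C(\|e_k\|^2+\|e_{k-1}\|^2).$$
After expanding the squares, this becomes
$$19D_k-4D_{k-1}\le6A_k+10A_{k-1}-2A_{k-2}+C\alpha^2(\|e_k\|^2+\|e_{k-1}\|^2).$$
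Sum over $2\le k\le n$. Using $A_{n-1}\le2A_n+2D_n$ and $D_1\le C(Q+Z_1)$, we get
$$15\sum_{k=1}^nD_k\le14\sum_{k=0}^{n-1}A_k+10A_n+C(Q+Z_n).$$
Since $S_n\le\sum_{k<n}A_k$, summing (16) yields
$$\|u_{n+1}-y\|^2+2\alpha\sum_{k=1}^n\langle\Phi_k,h_k-y\rangle+\tfrac1{15}S_n\le C(Q+Z_n)+\tfrac23A_n.\tag{17}$$

Take $y,n_0,M,\nu$ as in Appendix B.3, with $\eta=1$. Since $G(y)=0$,
$$\sqrt{A_n}\le X\big(\|u_n-y\|+\sqrt{A_{n-1}}\big)+\alpha\|e_n\|.$$
Minkowski's inequality and $X/(1-X)<1/2$ give $\mathbb EA_n\le M/2+C(R_0+\nu)$ for $n\le n_0$. Taking expectations in (17) therefore proves (14). The rest of the proof of Theorem 3.3(a) applies unchanged. ∎

## Appendix C. Lower Bounds

Throughout this appendix, we identify $\mathbb R^2$ with $\mathbb C$ and take $u_0=1$.

### C.1 Proofs of Theorem 3.4 and Theorem 3.2(b)

Write $x=\alpha L$ and $z=\alpha\mu=x/\kappa$. If $\alpha F(h_k)=Ah_k$ for some $A\in\mathbb C$, then one Popov step multiplies the column vector $(u_k,h_k)$ by
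$$\mathsf M(A)=\begin{pmatrix}1&-A\\1&-2A\end{pmatrix}.$$
We consider three ranges of stepsizes. The constant $\varepsilon$ is chosen in the third.

**Case 1: $x\le\varepsilon^{-3}x_*$.** Take $F(u)=\mu u$. The matrix $\mathsf M(z)$ has the eigenvalue
$$\lambda=\tfrac12\big(1-2z+\sqrt{1+4z^2}\big)\ge\max\{1-z,\tfrac12\}\ge e^{-2z}.$$
Its eigenvector with $u_0=1$ has $h_0=(1-\lambda)/z\in[0,1]$. For EG, $u_{k+1}=(1-z+z^2)u_k$, and this multiplier has the same lower bound. Since $z\le\varepsilon^{-3}/\mathcal N(\kappa,\delta)\le C$, the claim follows.

**Case 2: $x\ge1$, and Case 1 does not apply.** For Popov method, take $F(u)=Lu$. The matrix $\mathsf M(x)$ has an eigenvalue $\lambda\in[-2x,-1]$, with $h_0=(1-\lambda)/x\in[0,3]$. For EG, take $F(u)=\max\{\mu,1/\alpha\}u$ and put $z'=\max\{z,1\}$. The multiplier is $1-z'+z'^2\ge1$. In both cases $|u_K|\ge1$. (For EG, $h_0$ is computed by (2) rather than chosen, and the restriction $\|h_0\|\le C$ concerns only the initial data of Popov method.)

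**Case 3: $\varepsilon^{-3}x_*<x<1$.** We construct a divergent trajectory. Here $\delta>-x_*>-\varepsilon^3$. For small $\varepsilon$, this forces $\rho\ge3$ for Popov method and $\rho\ge3/2$ for EG. For $\omega\in[\varepsilon x,2\varepsilon x]$, we have $x_*\le\omega$, and so
$$0<z=x\,x_*(x_*+\delta)\le\varepsilon\omega^2(\omega+\delta).\tag{18}$$
In particular, $z=O(\omega^2)$. Set
$$r=\rho(1+\omega),\qquad A=\rho z+ir\omega,\qquad B=z+i\omega.$$

*Step 1: an unstable recursion.* For Popov method, prescribe $\alpha F(h_k)=Ah_k$ for even $k$ and $\alpha F(h_k)=Bh_k$ for odd $k$. The matrix $\mathsf M(B)\mathsf M(A)$ has trace $1-A-B+4AB$ and determinant $AB$. Its eigenvalue $\lambda$ near $1$ is analytic in $(A,B)$ near $(0,0)$, and satisfies
$$\lambda=1-A-B+4AB-AB/\lambda.$$
Substituting $1/\lambda=1+i(1+r)\omega+O(\omega^2)$ gives
$$\operatorname{Re}\lambda=1-3r\omega^2+O(\omega^4+z),\qquad\operatorname{Im}\lambda=-(1+r)\omega+O(\omega^3+z).$$
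Hence
$$|\lambda|^2=1+r(r+r^{-1}-4)\omega^2+O(\omega^4+z).$$
Here $r+r^{-1}-4=\delta+(\rho-r^{-1})\omega\ge\delta+\frac32\omega$.

For EG, prescribe $\alpha F(u_k)=Bu_k$ and $\alpha F(h_k)=Ah_k$. The multiplier is $\lambda=1-A+AB$, and
$$|\lambda|^2=1+r(r-2)\omega^2+O(\omega^4+z).$$
Here $r-2=\delta+\rho\omega\ge\delta+\frac32\omega$.

In both cases, (18) gives, for small $\varepsilon$,
$$|\lambda|^2\ge1+(1-C\varepsilon)\omega^2(\omega+\delta)+\big(\tfrac12-C\omega\big)\omega^3>1.$$

*Step 2: locating the query points.* Start Popov method at the eigenvector for $\lambda$. The second row of $\mathsf M(B)\mathsf M(A)$ gives
$$h_0=\frac{1-2B}{\lambda+A-4AB}=1-i\omega+O(\omega^2),\qquad h_1=1-2Ah_0=1-2i\rho\omega+O(\omega^2).$$
For EG, $h_0=1-B$. Put $h'=h_1$ for Popov method and $h'=u_0$ for EG. In both cases, the multiplier $A$ is required at the points $\lambda^jh_0$ and the multiplier $B$ at the points $\lambda^jh'$, for $j\ge0$. Up to errors $O(\omega^2)$,
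$$\big(-\arg\lambda,\ -\arg(h'/h_0)\big)=\begin{cases}\big((\rho+1)\omega,\ (2\rho-1)\omega\big)&\text{for Popov method},\\ (\rho\omega,\ -\omega)&\text{for EG}.\end{cases}$$

As $\omega$ ranges over $[\varepsilon x,2\varepsilon x]$, the continuous function $2\pi/|\arg\lambda|$ covers an interval of length greater than one. We can therefore fix $\omega$ so that $\arg\lambda=-2\pi/n$ for a positive integer $n\le C/\omega$. Define, for $u\ne0$,
$$\psi(u)=-\frac n{2\pi}\arg(u/h_0)\in\mathbb R/\mathbb Z.$$
Then $\psi(\lambda u)=\psi(u)$ and $\psi(h_0)=0$. Modulo one, $\psi(h')$ equals $-3/(\rho+1)+O(\omega)$ for Popov method and $-1/\rho+O(\omega)$ for EG. By the bounds on $\rho$, the number $\gamma=\operatorname{dist}(\psi(h'),\mathbb Z)$ is at least $1/C$.

*Step 3: the operator.* For $u\ne0$, let
$$\chi(u)=\max\{0,\ 1-2\operatorname{dist}(\psi(u),\mathbb Z)/\gamma\},$$
and let $\chi(0)=0$. Define
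$$G(u)=\mu u+\frac{i\omega}\alpha\big(1+\omega\chi(u)\big)u,\qquad c(u)=\begin{cases}\rho,&\chi(u)>0,\\1,&\chi(u)=0.\end{cases}$$
Since $\chi(\lambda^jh_0)=1$ and $\chi(\lambda^jh')=0$, the operator $F=cG$ takes the prescribed values. Also $\langle F(u),u\rangle=c(u)\mu|u|^2$. So $U^*=\{0\}$ and Assumption 2.3 holds.

The function $\chi$ is bounded by one, depends only on $\arg u$, and is $Cn$-Lipschitz in that angle. Thus $u\mapsto\chi(u)u$ is $Cn$-Lipschitz. The Lipschitz constant of $G$ is therefore at most
$$\mu+\frac\omega\alpha(1+Cn\omega)\le\frac L2+C\varepsilon L\le L.$$

For Popov method, $u_{2j}=\lambda^j$ and $u_{2j+1}=\lambda^ju_1$, with $|u_1|\ge1/2$. For EG, $u_j=\lambda^j$. In both cases $|u_K|\ge1/2$ and $|u_K|\to\infty$. This proves Theorem 3.4.

For Theorem 3.2(b), replace $L$ by $\min\{L,1/(2\alpha)\}$, so that $x<1$. Since $\delta\ge0$, we have $x_*\le\kappa^{-1/2}$. Case 3 thus applies for all sufficiently small $\mu>0$. ∎

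### C.2 Proof of Theorem 3.5

Let $G(u)=(\mu+i\Omega)u$, with $\Omega\in[\varepsilon\delta L,2\varepsilon\delta L]$. The assumption on $\kappa$ ensures $\mu\le\Omega/2$, and $G$ is $L$-Lipschitz for small $\varepsilon$. Consider the two recursions obtained by prescribing
$$(c_0,c_1,\dots)=(1,\rho,1,\rho,\dots)\qquad\text{or}\qquad(c_0,c_1,\dots)=(\rho,1,\rho,1,\dots).$$
In either one,
$$h_{k+1}=u_k-(\alpha_k+\alpha_{k+1})c_k(\mu+i\Omega)h_k.$$
By induction, $h_k$ is a polynomial in $\Omega$ of degree exactly $k$. Outside a countable set of values of $\Omega$, the query points within each recursion are therefore distinct. Fix such an $\Omega$. Each recursion is then realized by a Borel function $c$ that equals $\rho$ on a countable set and $1$ elsewhere.

Put $\zeta_k=\alpha_k(\mu+i\Omega)$, so that $|\zeta_k|\le3\varepsilon\delta$. Let $r_k=h_k/u_k$. Then $r_0=1$, and
$$\frac{u_{k+1}}{u_k}=1-c_k\zeta_kr_k,\qquad r_{k+1}=1-\frac{c_k\zeta_{k+1}r_k}{1-c_k\zeta_kr_k}.$$
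Set $c_{-1}=0$. For small $\varepsilon$, induction gives $u_k\ne0$, $|r_k|\le2$, and $r_k=1-c_{k-1}\zeta_k(1+O(\varepsilon\delta))$. Expanding the logarithm,
$$\log\frac{|u_{k+1}|}{|u_k|}=-c_k\alpha_k\mu+\Big(\frac{c_k^2}2-c_kc_{k-1}\Big)\alpha_k^2(\Omega^2-\mu^2)+O(\varepsilon\delta\,\alpha_k^2\Omega^2).$$

Add this identity for the two recursions. The two coefficients $c_k^2/2-c_kc_{k-1}$ sum to $\rho\delta/2$ for $k\ge1$, and to more than that for $k=0$. For small $\varepsilon$, the sum of the two logarithms is therefore at least
$$-(1+\rho)\alpha_k\mu+\frac\delta4\alpha_k^2\Omega^2\ \ge\ -\frac{(1+\rho)^2\mu^2}{\delta\Omega^2}\ \ge\ -\frac C{\delta^3\kappa^2}.$$
Summing over $0\le k<K$ shows that one of the two recursions has $\log|u_K|\ge-CK/(\delta^3\kappa^2)$. ∎
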